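# Borel Stationary Policies in Deterministic Optimal Control and Robustness to Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the measurability of stationary policies in deterministic control to their existence in minimax control. Consider problems with finitely many controls at each state, whose cost is a fixed Borel function of a sequence of outputs from a countable set. We show that two properties of the cost are equivalent: in every Borel deterministic problem, Borel stationary policies do as well as Borel controllers with countable memory; and every minimax problem has an optimal stationary policy. We then treat undiscounted nonpositive costs with optimal cost identically $-\infty$, for which Bertsekas and Shreve obtained an optimal stationary policy in the deterministic case by Zorn's lemma. Such a policy still exists against finitely many disturbances, but need not exist against countably many. In the deterministic case it cannot always be chosen Borel, even for a continuous system with two controls.

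## 1. Problem Formulation and Main Results

Bertsekas and Shreve [2] proved that an undiscounted deterministic problem with nonpositive costs has an optimal stationary policy whenever the optimal cost is attained at each state. Their argument has two quite different parts: an explicit rule where the optimal cost is finite, and Zorn's lemma where it is $-\infty$. We ask whether a difference of this kind has a meaning in terms of control. It does, if "explicit" is read as "Borel measurable." For a large class of criteria, stationary policies can be chosen measurably in all deterministic problems exactly when they remain adequate against a hostile disturbance.

We work with the system

$$x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=h(x_k,u_k,w_k),\qquad k=0,1,\dots \tag{1}$$

The state $x_k$, control $u_k$, disturbance $w_k$ and output $y_k$ lie in nonempty sets $S$, $C$, $D$ and $Y$. The control $u_k$ must belong to a given nonempty set $U(x_k)\subset C$. The *criterion* is a function $G:Y^{\mathbb N}\to[-\infty,\infty]$.

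A *plan* $p$ at $x$ chooses each $u_k\in U(x_k)$ as a function of $w_0,\dots,w_{k-1}$, starting from $x_0=x$. Let $\mathbf y(x,p,\mathbf w)$ be the output sequence produced by $p$ and $\mathbf w\in D^{\mathbb N}$, and put

$$J_p(x)=\sup_{\mathbf w}G[\mathbf y(x,p,\mathbf w)],\qquad J^*(x)=\inf_pJ_p(x).$$

A *stationary policy* is a function $\mu:S\to C$ with $\mu(x)\in U(x)$. It determines a plan at each $x$, with cost $J_\mu(x)$, and it is *optimal* if $J_\mu=J^*$. The problem is *deterministic* if $D$ has one element, in which case we omit $w$.

When $Y\subset(-\infty,0]$ and $G(\mathbf y)=\sum_k y_k$, we speak of a *total cost problem* and write $g$ for $h$. Deterministic total cost problems are the undiscounted problems of [2] with real-valued cost per stage.

A deterministic problem is *Borel* if $S$ and $Y$ are standard Borel spaces, $C$ is countable, and $f$, $h$ and $\{(x,u)\mid u\in U(x)\}$ are Borel. A *Borel controller* for it consists of a nonempty countable memory set $M$ and Borel functions $a$, $b$ on $S\times M$, with $a(x,m)\in U(x)$ and $b(x,m)\in M$. It operates by

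$$u_k=a(x_k,m_k),\qquad m_{k+1}=b(x_k,m_k).$$

We write $\mathbf y(x,m)$ for its output sequence from $(x_0,m_0)=(x,m)$. Any countable family of Borel nonstationary policies $(\mu_0,\mu_1,\dots)$ forms such a controller, with the memory holding the time and the name of the policy.

Every problem (1) gives rise to a deterministic one in which the disturbance announces its intentions. A *scenario* is a function $\tau$ from the nonempty finite sequences of controls to $D$. Here $\tau(u_0,\dots,u_k)$ is the disturbance that will occur at time $k$ if these controls are applied. Let $\Sigma$ be the set of scenarios, and put $\tau_u(u_0,\dots,u_k)=\tau(u,u_0,\dots,u_k)$. The *preview problem* has state space $S\times\Sigma$, constraint sets $U(x)$, and

$$\tilde f[(x,\tau),u]=\big(f[x,u,\tau(u)],\,\tau_u\big),\qquad \tilde h[(x,\tau),u]=h[x,u,\tau(u)]. \tag{2}$$

Its cost functions are denoted by $\tilde J$. If $C$ is countable and $D$ is standard Borel, then $\Sigma$ is standard Borel with the product structure.

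Our first result says that complete knowledge of the disturbance's future responses gives a Borel stationary policy no advantage in the worst case. All three propositions are proved in Section 2.

**Proposition 1.** *Let $C$ be countable and $D$ standard Borel. Let $\mu$ be a stationary policy for the preview problem such that $\mu(x,\cdot)$ is Borel for each $x$. Then (1) has a stationary policy $\sigma$ such that every trajectory of states, controls and disturbances generated by $\sigma$ from a state $x$ is also generated by $\mu$ from $(x,\tau)$ for some $\tau$. In particular, for every criterion $G$,*

$$J_\sigma(x)\le\sup_{\tau\in\Sigma}\tilde J_\mu(x,\tau),\qquad\forall x\in S. \tag{3}$$

Let $\theta$ be the shift, $\theta(y_0,y_1,\dots)=(y_1,y_2,\dots)$. A total preorder $\preceq$ on $Y^{\mathbb N}$ is a transitive relation in which any two elements are comparable. We call it a *replanning order* for $G$ if the relations

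$$\mathbf y^0\preceq\mathbf y,\qquad \mathbf y^{k+1}\preceq\theta\mathbf y^k,\quad k=0,1,\dots \tag{4}$$

always imply

$$G(y^0_0,y^1_0,y^2_0,\dots)\le G(\mathbf y). \tag{5}$$

Thus at every stage one may exchange the intended future for one that is no higher in the order, without raising the cost. The order is *Borel* if it is a Borel subset of $Y^{\mathbb N}\times Y^{\mathbb N}$. It is *well founded* if it has no infinite strictly decreasing sequence.

**Proposition 2.** *Let $Y$ be countable and $G$ Borel. The following statements about problems with criterion $G$ are equivalent.*

*(a) For every Borel deterministic problem with finite sets $U(x)$, and every Borel controller, there is a Borel stationary policy $\mu$ with*

$$J_\mu(x)\le G[\mathbf y(x,m)],\qquad\forall x\in S,\ m\in M.$$

*(b) Every problem (1) with finite sets $U(x)$, and arbitrary $S$ and $D$, has an optimal stationary policy.*

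*(c) There is a Borel replanning order for $G$.*

*The three statements are also equivalent if finiteness of the sets $U(x)$ is dropped from (a) and (b), and the order in (c) is required to be well founded.*

For example, let $G$ be $0$ if a certain symbol occurs infinitely often, and $1$ otherwise. Rank the sequences of cost $0$ by the waiting time for that symbol, and put all others last. This is a well-founded Borel replanning order. It is essentially the device used in [2] for finite $J^*$, where the symbol marks entry into the next level set of $J^*$. That construction yields a Borel policy in a Borel problem.

The case $J^*=-\infty$ behaves differently. We first extend Lemma 5 of [2] to finitely many disturbances.

**Proposition 3.** *In a total cost problem, assume that for each $x$ and $u$ the pair $(f(x,u,w),g(x,u,w))$ takes finitely many values as $w$ varies. Then there is a stationary policy with cost $-\infty$ at every state where some plan has cost $-\infty$. If $J^*\equiv-\infty$, this policy is optimal.*

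The finiteness assumption is needed.

*Counterexample 1.* Let $Z=\{(n,i)\mid 1\le i\le n\}$, with $n$ and $i$ integers, and give the node $(n,i)$ the *weight* $1/n$. Call $(n,n)$ *initial* and $(n,1)$ *final*. For $i\ge2$ the only *successor* of $(n,i)$ is $(n,i-1)$. The successors of a final node are all the initial nodes. Every infinite sequence of successive nodes has infinite total weight.

Let $S=D=Z\times Z$ and $U(x)=C=\{0,1\}$. The control selects one of the two entries of the state, say $z$, and the cost is minus the weight of $z$. The next state is $w$, provided some entry of $w$ is a successor of $z$. Otherwise it is $(z',z')$, where $z'$ is a fixed successor of $z$. A plan that always selects a successor of its previous selection has cost $-\infty$, so $J^*\equiv-\infty$. We show that

$$\sup_{x\in S}J_\sigma(x)=0\quad\text{for every stationary policy }\sigma. \tag{6}$$

Write $z\to z'$ if $\sigma$ selects $z'$ at some state that has a successor of $z$ as an entry. This holds in particular when $z'$ is a successor of $z$, as the state $(z',z')$ shows. Any infinite path $z_0\to z_1\to\cdots$ is the sequence of selections of $\sigma$ from $(z_0,z_0)$ under suitable disturbances. It therefore suffices to find infinite paths of arbitrarily small total weight.

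Let $d(z)$ be the infimum of the total weights of finite paths from an initial node to $z$, counting all their nodes. Let $c=\inf_n d(n,1)$. If $c=0$, we concatenate paths from initial to final nodes whose weights have an arbitrarily small sum.

Suppose $c>0$. For each $j\ge0$ with $2^{1-j}<c$, put $n_j=2^{j+1}$ and consider the sequence $(n_j,n_j),\dots,(n_j,1)$. Along it, $d$ starts at a value at most $2^{-j-1}$, rises by at most $2^{-j-1}$ per step, and ends at a value at least $c$. Let $z_j^-$ be its last node with $d\le2^{-j}$. Neither this node nor the next one, $z_j$, is final, and the successor $z_j^+$ of $z_j$ satisfies $d(z_j^+)>2^{-j}$.

If $\sigma$ selected $z_j^+$ at the state $(z_j^+,z_{j+1})$, we would have $z_{j+1}^-\to z_j^+$, and hence

$$d(z_j^+)\le d(z_{j+1}^-)+2^{-j-1}\le2^{-j},$$

which is false. So $\sigma$ selects $z_{j+1}$ there, and $z_j\to z_{j+1}$. The path $z_j\to z_{j+1}\to\cdots$ has total weight $2^{-j}$. Letting $j\to\infty$ proves (6).

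Proposition 1 now shows that no construction preserving Borel measurability can replace Zorn's lemma in [2].

*Counterexample 2.* Take the preview problem of Counterexample 1. It is a deterministic total cost problem with two controls. Its state space is a countably infinite product of countably infinite discrete spaces, hence homeomorphic to the irrationals. The system function and the cost per stage are continuous, and the cost per stage lies in $[-1,0)$.

Running the plan of Counterexample 1 against any scenario gives $\tilde J^*\equiv-\infty$. An optimal stationary policy therefore exists, by [2, Lemma 5]. But (3) and (6) give

$$\sup_{x,\tau}\tilde J_\mu(x,\tau)=0\quad\text{for every Borel stationary policy }\mu.$$

Thus no Borel stationary policy is optimal. Nor is any $\epsilon$-optimal, for any $\epsilon>0$, in the sense of [2], which here requires $\tilde J_\mu\le-1/\epsilon$ everywhere.

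To place these facts within Proposition 2, let $G_0(\mathbf y)$ be $0$ if the partial sums of $\mathbf y$ tend to $-\infty$, and $1$ otherwise. For $Y=\{-1,-\frac12,-\frac13,\dots\}$, Counterexample 1 shows that (b) fails. Yet by Proposition 3, an optimal stationary policy exists whenever $D$ is finite. So the equivalence would be false if $\mu$ were not required to be Borel in (a), or if only finite $D$ were allowed in (b).

For $Y=\mathbb Z$, on the other hand, Casares, Ohlmann and Vandenhove [5, Theorem 1] show that in any game on a graph with integer weights, one stationary strategy drives the partial sums to $+\infty$ from every vertex where this can be forced. Giving weight $0$ to the moves of the controller and $-y_k$ to those of the disturbance yields (b) for $G_0$, with arbitrary sets $U(x)$. Hence, in a Borel deterministic problem with integer costs of either sign, a Borel stationary policy achieves cost $-\infty$ wherever a given Borel controller does.

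Countability of $Y$ cannot be omitted from Proposition 2.

*Counterexample 3.* Let $Y=\{0,1\}^{\mathbb N}$. Let $G$ be $0$ on the eventually constant output sequences and $1$ on all others.

To verify (b), consider the triples $(x,p,y)$ with $J_p(x)=0$ and $y\in Y$. Each disturbance leads from such a triple to a new one, consisting of the next state, the remainder of the plan, and the output just produced. The third entry cannot change infinitely often along a sequence of such steps. Hence the relation "is reached by steps that include a change of the third entry" is well founded. Its ordinal rank $\rho$ never increases in a step, and decreases when the third entry changes.

Well-order $Y$. At each $x$ with $J^*(x)=0$, apply the first control of a triple $(x,p,y)$ for which $(\rho,y)$ is lexicographically least. This least pair is nonincreasing along any resulting trajectory, so it is eventually constant. The output is then eventually constant too, and (b) holds.

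To see that (a) fails, let $S=\mathbb N\times\{0,1\}^{\mathbb N}$, and let $U(n,\xi)$ be the set of binary words of length $n$. The control $u$ produces the concatenation $u\xi$ as output, and the next state is $(n+1,\theta\xi)$. From $(0,\xi)$, a Borel controller that remembers the deleted digits outputs $\xi$ forever.

Suppose a Borel stationary policy had an eventually constant output $s(\xi)$ from every state $(0,\xi)$. Then $s$ would be Borel, $s(\xi)$ would differ from $\xi$ in finitely many places, and changing finitely many digits of $\xi$ would not change $s(\xi)$. The translates of $\{\xi\mid s(\xi)=\xi\}$ by finitely supported sequences, modulo 2, would then partition $\{0,1\}^{\mathbb N}$ into countably infinitely many sets of equal coin-tossing measure. This is impossible.

Limitations of stationary policies on uncountable spaces were found by Ornstein [11], and for Borel problems by Blackwell and Ramakrishnan [3]. Their examples are stochastic and concern near optimality with bounded values. In Counterexample 2 the system is deterministic, an optimal stationary policy exists, and only its measurability fails.

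Results that pass from one-player problems to games are known in computer science as *one-to-two-player lifts*. Gimbert and Zielonka [6] proved one for finite graphs, assuming that stationary strategies suffice for each of the two players separately. For results of this two-sided kind on infinite graphs, see [1]. When the assumption concerns the controller alone, the closest result we know is due to Casares and Ohlmann [4]. They prove a lift for $\omega$-regular, open and closed objectives, with no measurability requirement, and they show that it fails in general [4, Proposition 8.15]. Our main contribution is the equivalence of (a) and (b). Once the one-player property is stated in Borel form, the lift and its converse hold for every Borel criterion over a countable output set, including real-valued criteria.

We borrow three ideas. The game in the proof of Proposition 1 adapts the method introduced by Marks [8] for Borel graph colorings. The test problem in the proof of Proposition 2 is a version of a game on subsets due to Ohlmann [10], and (c) is a Borel counterpart of his characterization by monotone universal graphs. His paper also gives the history of folding a strategy along an ordering of its positions, which we do several times. Finally, our comparison of plans is the one used in the first periodicity theorem of Martin and Moschovakis [7, Section 39].

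## 2. Proofs of Propositions 1, 2 and 3

We use the axiom of choice freely, together with two standard theorems.

*Borel determinacy* ([9]; [7, Theorem 20.5]). Suppose two players alternately choose elements of arbitrary nonempty sets, with perfect information. If the set of plays won by one player is Borel in the product of the discrete topologies, then one of the players has a winning strategy.

*The Lusin–Souslin theorem* ([7, 13.7 and 15.2]). Every Borel subset $B$ of a Polish space $X$ is the one-to-one projection of a closed set $F\subset X\times\mathbb N^{\mathbb N}$. The function on $B$ whose graph is $F$ is Borel.

A map between spaces of sequences is *causal* if the $n$th term of its value depends only on the terms of its argument with index at most $n$. It is *strictly causal* if that term depends only on those with index less than $n$.

**Lemma 1.** *Let $\Phi_0,\Phi_1,\dots$ be strictly causal maps of a nonempty product $X_0\times X_1\times\cdots$ into itself. Then there are points $\mathbf z^0,\mathbf z^1,\dots$ with $\mathbf z^k=\Phi_k(\mathbf z^{k+1})$ for all $k$.*

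*Proof.* Once the terms of index less than $n$ are defined for all the $\mathbf z^k$, the equations determine the $n$th term of each. Proceed by induction on $n$. Q.E.D.

*Proof of Proposition 1.* Regard a scenario as the sequence of its *levels*, where level $n\ge1$ is its restriction to control sequences of length $n$.

For $x\in S$ and $u\in U(x)$, define a game $\Gamma(x,u)$ in which two players build a scenario $\tau$. In round $n$, player I chooses the values of $\tau$ on the sequences of length $n$ that begin with $u$. Player II then chooses the rest of level $n$. Player II wins if $\mu(x,\tau)=u$.

Each coordinate of $\tau$ is fixed after finitely many moves. Thus $\tau$ depends continuously on the play, for any Polish topology on $D$ generating its Borel sets. Since $\mu(x,\cdot)$ is Borel, the game is determined.

Fix $x$, and suppose player I has a winning strategy in $\Gamma(x,u)$ for every $u\in U(x)$. In round $n$ each of these strategies uses only the levels below $n$, and different strategies fill disjoint parts of level $n$. We can therefore run them all at once, assigning a fixed disturbance to the sequences that begin outside $U(x)$. The resulting scenario is consistent with every one of the strategies. Hence $\mu(x,\tau)\ne u$ for all $u\in U(x)$, which is impossible.

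So for each $x$ we may choose $\sigma(x)\in U(x)$ and a winning strategy for player II in $\Gamma(x,\sigma(x))$. Given $w\in D$ and $\tau'\in\Sigma$, let player I play $w$ in round 1 and copy level $n-1$ of $\tau'$ in each round $n\ge2$. Let $\tau=E_{x,w}(\tau')$ be the scenario obtained when player II uses the chosen strategy. Then $E_{x,w}$ is strictly causal, and

$$\mu(x,\tau)=\sigma(x),\qquad\tau(\sigma(x))=w,\qquad\tau_{\sigma(x)}=\tau'. \tag{7}$$

Now let $x_0,x_1,\dots$ be generated by $\sigma$ and disturbances $w_0,w_1,\dots$. By Lemma 1 there are scenarios with

$$\tau^k=E_{x_k,w_k}(\tau^{k+1}),\qquad k=0,1,\dots$$

By (2) and (7), at $(x_k,\tau^k)$ the policy $\mu$ applies $\sigma(x_k)$, meets the disturbance $w_k$, and moves to $(x_{k+1},\tau^{k+1})$. Thus $\mu$ generates the given trajectory from $(x_0,\tau^0)$, and (3) follows. Q.E.D.

*Proof of Proposition 2.* We treat the two versions together, calling them the *finite case* and the *unrestricted case*. We first show that (c) implies (a) and (b).

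**Lemma 2.** *Let $P$ be a nonempty set with a total preorder $\le$, and let each element of $P$ carry a label from a set $U$. Assume that $U$ is finite or that $\le$ is well founded. Then there is a $u\in U$ such that for every $p\in P$, some $p'\le p$ has label $u$.*

*Proof.* If $\le$ is well founded, take the label of a least element. If $U$ is finite and the conclusion fails, choose for each $u$ an element $p_u$ such that no $p'\le p_u$ has label $u$. A least element among the $p_u$ can then have no label at all. Q.E.D.

*(c) implies (a).* The function $\mathbf y(x,m)$ is Borel, and

$$\theta\mathbf y(x,m)=\mathbf y\big(f[x,a(x,m)],\,b(x,m)\big). \tag{8}$$

Enumerate $C$. Let $\mu(x)$ be the first $u\in U(x)$ such that for every $m\in M$ there is an $m'\in M$ with

$$a(x,m')=u,\qquad\mathbf y(x,m')\preceq\mathbf y(x,m).$$

Such a $u$ exists by Lemma 2. Since $\preceq$ is Borel and $M$ and $C$ are countable, $\mu$ is Borel.

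Let $x_0,x_1,\dots$ be generated by $\mu$, and let $m\in M$. Choose $m_0,m_1,\dots$ successively so that $a(x_k,m_k)=\mu(x_k)$ and

$$\mathbf y(x_0,m_0)\preceq\mathbf y(x_0,m),\qquad \mathbf y(x_{k+1},m_{k+1})\preceq\mathbf y\big(x_{k+1},b(x_k,m_k)\big).$$

By (8), the sequences $\mathbf y^k=\mathbf y(x_k,m_k)$ and $\mathbf y=\mathbf y(x_0,m)$ satisfy (4). Moreover $y_0^k=h[x_k,\mu(x_k)]$. Hence (5) gives $J_\mu(x_0)\le G[\mathbf y(x_0,m)]$.

*(c) implies (b).* For plans $p,p'$ at the same state $x$, write $p\le p'$ if there is a causal map $s:D^{\mathbb N}\to D^{\mathbb N}$ with

$$\mathbf y(x,p,\mathbf w)\preceq\mathbf y(x,p',s(\mathbf w)),\qquad\forall\mathbf w. \tag{9}$$

This relation is reflexive, and it is transitive by composition of the maps.

Consider the game in which players I and II alternately choose $w_0,w_0',w_1,w_1',\dots$, and II wins if $\mathbf y(x,p,\mathbf w)\preceq\mathbf y(x,p',\mathbf w')$. The outputs depend continuously on the play, so the game is determined. A winning strategy for II is a map as in (9). If $p\le p'$ fails, player I therefore has a winning strategy. It gives a strictly causal map $s$ with

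$$\mathbf y(x,p',\mathbf w')\prec\mathbf y(x,p,s(\mathbf w')),\qquad\forall\mathbf w', \tag{10}$$

where $\prec$ is the strict part of $\preceq$. In particular $p'\le p$. Thus $\le$ is a total preorder.

In the unrestricted case it is also well founded. Indeed, let $p_0,p_1,\dots$ be strictly decreasing, and let $s_k$ be the map (10) for $p=p_k$ and $p'=p_{k+1}$. Lemma 1 gives sequences with $\mathbf w^k=s_k(\mathbf w^{k+1})$. Then $\mathbf y(x,p_k,\mathbf w^k)$ is strictly decreasing for $\preceq$, a contradiction.

In either case, Lemma 2 provides $\mu(x)\in U(x)$ such that for every plan $p$ at $x$, some plan $p'\le p$ has first control $\mu(x)$. We show that $\mu$ is optimal.

Fix a state $x_0$, a plan $p$ at $x_0$, and disturbances $\bar w_0,\bar w_1,\dots$. Let $x_0,x_1,\dots$ be the states generated by $\mu$ and these disturbances. Choose $p_0\le p$ with first control $\mu(x_0)$, and let $s_0$ be the corresponding map in (9). Given $p_k$, let $p_k^+$ be the plan at $x_{k+1}$ that remains of it after the disturbance $\bar w_k$. Choose $p_{k+1}\le p_k^+$ with first control $\mu(x_{k+1})$, and let $s_{k+1}$ be the corresponding map.

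The map that sends $\mathbf w$ to $\bar w_k$ followed by $s_{k+1}(\mathbf w)$ is strictly causal. By Lemma 1 there are sequences satisfying

$$\mathbf w^k=\big(\bar w_k,\,s_{k+1}(\mathbf w^{k+1})\big),\qquad k=0,1,\dots$$

Put $\mathbf y^k=\mathbf y(x_k,p_k,\mathbf w^k)$ and $\mathbf y=\mathbf y(x_0,p,s_0(\mathbf w^0))$. Then $\mathbf y^0\preceq\mathbf y$, and

$$\mathbf y^{k+1}\preceq\mathbf y\big(x_{k+1},p_k^+,s_{k+1}(\mathbf w^{k+1})\big)=\theta\mathbf y^k.$$

Also $y_0^k=h[x_k,\mu(x_k),\bar w_k]$. By (5), the given trajectory of $\mu$ has cost at most $G(\mathbf y)\le J_p(x_0)$. Since the disturbances and $p$ were arbitrary, $J_\mu(x_0)=J^*(x_0)$.

For the converse implications we construct a single *test problem* from $G$. For $q\in\mathbb Q\cup\{\infty\}$, let

$$B_q=\{\mathbf y\mid G(\mathbf y)\le q\}.$$

Let $F_q\subset Y^{\mathbb N}\times\mathbb N^{\mathbb N}$ be a closed set that projects one-to-one onto $B_q$. Let $\varphi_q$ be the Borel function with graph $F_q$.

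Let $T$ be the set of triples $(q,\eta,\zeta)$ in which $\eta$ and $\zeta$ are finite initial segments, of equal length, of the two components of a point of $F_q$. This set is countable and nonempty. A *successor* of $(q,\eta,\zeta)$ is a member $t'$ of $T$ obtained by adding one term to each of $\eta$ and $\zeta$. Its *label* $\ell(t')$ is the term added to $\eta$. Every member of $T$ has a successor.

When $B_q\neq\emptyset$, put $r_q=(q,\emptyset,\emptyset)$. Because $F_q$ is closed, the labels along any infinite sequence of successors from $r_q$ form an element of $B_q$.

The states of the test problem are the nonempty subsets $A$ of $T$. In the finite case only finite subsets are used. Let $C=T$, $U(A)=A$, and $D=T\times S$. For $t\in T$ and $w=(t',A')\in D$, let $n(t,w)$ be $t'$ if $t'$ is a successor of $t$, and a fixed successor of $t$ otherwise. Define

$$f(A,t,w)=A'\cup\{n(t,w)\},\qquad h(A,t,w)=\ell[n(t,w)].$$

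If $r_q\in A$, the plan

$$u_0=r_q,\qquad u_{k+1}=n(u_k,w_k) \tag{11}$$

is admissible at $A$ and has cost at most $q$.

**Lemma 3.** *Suppose the test problem has a stationary policy $\sigma$ such that*

$$J_\sigma(A)\le q\quad\text{whenever }r_q\in A. \tag{12}$$

*Then (c) holds.*

*Proof.* Write $t\sqsubseteq t'$ if $\sigma(A)=t$ for some state $A$ containing $t'$. We first find a linear order $\le$ on $T$ that is contained in $\sqsubseteq$.

In the unrestricted case, define

$$t_\beta=\sigma\big(T\setminus\{t_\gamma\mid\gamma<\beta\}\big)$$

by transfinite recursion until $T$ is exhausted. This lists $T$ in a well-order contained in $\sqsubseteq$. In the finite case, the same procedure orders each finite subset of $T$. Exhaust $T$ by an increasing sequence of finite subsets, and pass to a subsequence along which the relative order of each pair is eventually constant. The limit is the required linear order.

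Suppose that $t_k'$ is a successor of $t_k$ for each $k$, and that

$$t_0\le r_q,\qquad t_{k+1}\le t_k',\quad k=0,1,\dots \tag{13}$$

Choose states $A_k$ with $\sigma(A_k)=t_k$, $r_q\in A_0$ and $t_k'\in A_{k+1}$. Under the disturbances $w_k=(t_k',A_{k+1})$, these states form a trajectory of $\sigma$. Hence (12) gives

$$G[\ell(t_0'),\ell(t_1'),\dots]\le q. \tag{14}$$

For $\mathbf y\in Y^{\mathbb N}$, write $\eta\mathbf y$ for concatenation and define

$$N(\mathbf y)=\{(q,\eta,\zeta)\in T\mid \eta\mathbf y\in B_q,\ \zeta\text{ is an initial segment of }\varphi_q(\eta\mathbf y)\}.$$

The definition gives three properties:

(i) For each $t\in T$, the set $\{\mathbf y\mid t\in N(\mathbf y)\}$ is Borel.

(ii) If $G(\mathbf y)\le q$, then $r_q\in N(\mathbf y)$. In particular $N(\mathbf y)\neq\emptyset$.

(iii) Every $t\in N(\mathbf y)$ has a successor $t'\in N(\theta\mathbf y)$ with $\ell(t')=y_0$.

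Define $\mathbf y\preceq\mathbf y'$ to mean that for every $t'\in N(\mathbf y')$ there is a $t\in N(\mathbf y)$ with $t\le t'$. This relation is transitive. It is total because $\le$ is linear, and it is Borel by (i). In the unrestricted case it compares the least elements of $N(\mathbf y)$ and $N(\mathbf y')$, so it is well founded.

Let (4) hold, and let $q\in\mathbb Q\cup\{\infty\}$ satisfy $G(\mathbf y)\le q$. By (ii) there is a $t_0\in N(\mathbf y^0)$ with $t_0\le r_q$. Given $t_k\in N(\mathbf y^k)$, property (iii) provides a successor $t_k'\in N(\theta\mathbf y^k)$ with label $y_0^k$. Then (4) provides $t_{k+1}\in N(\mathbf y^{k+1})$ with $t_{k+1}\le t_k'$.

Thus (13) holds, and (14) gives $G(y_0^0,y_0^1,\dots)\le q$. Taking the infimum over $q$ proves (5). Q.E.D.

*(b) implies (c).* In view of the plans (11), an optimal stationary policy for the test problem satisfies (12). Apply Lemma 3.

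*(a) implies (c).* The state space of the test problem is a Borel subset of $\{0,1\}^T$, and its functions $f$ and $h$ are Borel. Its preview problem is therefore a Borel deterministic problem, with finite constraint sets in the finite case.

Define a Borel controller for the preview problem with memory $M=T$. At state $(A,\tau)$ with memory $t$, it applies $u=t$ if $t\in A$. Otherwise it applies the first element $u$ of $A$ in a fixed enumeration of $T$. The new memory is $n(u,\tau(u))$. Started with memory $r_q\in A$, this controller carries out (11), so its cost is at most $q$.

By (a), there is a Borel stationary policy $\mu$ with $\tilde J_\mu(A,\tau)\le q$ for all $\tau$, whenever $r_q\in A$. Proposition 1 converts $\mu$ into a stationary policy $\sigma$ for the test problem that satisfies (12). Lemma 3 completes the proof. Q.E.D.

*Proof of Proposition 3.* For each $(x,u)$, fix a finite set of disturbances that realizes all values of $(f,g)$. Let $S_\infty$ be the set of states at which some plan has cost $-\infty$. Well-order $S_\infty$, and choose such a plan $p_r$ for each $r\in S_\infty$.

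Let $H_r$ be the tree of finite histories generated by $p_r$ from $r$, using only the chosen disturbances. A node $v$ has a length $|v|$, a current state, and a control prescribed by $p_r$. It also has a *gain* $\gamma(v)\ge0$, equal to minus the cost accumulated so far. The tree is finitely branching, and along every infinite branch the gain is nondecreasing and tends to infinity. By König's lemma,

$$\{v\in H_r\mid\gamma(v)\le K\}\quad\text{is finite for every real }K. \tag{15}$$

For each state $x$ that occurs in some tree, let $r(x)$ be the first $r$ such that $x$ occurs in $H_r$. Among the nodes of that tree with current state $x$, consider those of least gain, and choose one of greatest length. This is possible by (15). Call the chosen node $v(x)$, and let $\mu(x)$ be the control prescribed there. Define $\mu$ arbitrarily at all other states.

Consider a trajectory $x_0,x_1,\dots$ of $\mu$ from $x_0\in S_\infty$, with stage costs $g_k$. Put $v_k=v(x_k)$. Inductively, $x_{k+1}$ is the current state of a child of $v_k$ with gain $\gamma(v_k)-g_k$. Hence $r(x_k)$ is defined and nonincreasing, and so it is constant from some time on. From that time on,

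$$\gamma(v_{k+1})\le\gamma(v_k)-g_k,\qquad\text{and equality implies }|v_{k+1}|>|v_k|. \tag{16}$$

Suppose that $\sum_k g_k>-\infty$. Then the gains $\gamma(v_k)$ are bounded, so by (15) the $v_k$ range over a finite set. The $g_k$ then take finitely many values, and so $g_k=0$ for all large $k$. By (16), the pairs $(\gamma(v_k),-|v_k|)$ eventually decrease strictly in the lexicographic order. This is impossible in a finite set. Therefore $J_\mu=-\infty$ on $S_\infty$.

Finally, suppose $J^*\equiv-\infty$. From any state, follow a plan of cost less than $-1$ until the accumulated cost falls below $-1$. This happens in finite time under every disturbance sequence. Repeating the procedure from the state reached, indefinitely, gives a plan of cost $-\infty$. Thus $S_\infty=S$, and $\mu$ is optimal. Q.E.D.

## References

1. R. Berthon and S. Le Roux, Positional determinacy with colored vertices: a 1-to-2-player lift, arXiv:2607.07415, 2026.
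2. D. P. Bertsekas and S. E. Shreve, Existence of optimal stationary policies in deterministic optimal control, *J. Math. Anal. Appl.* **69** (1979), 607–620.
3. D. Blackwell and S. Ramakrishnan, Stationary plans need not be uniformly adequate for leavable, Borel gambling problems, *Proc. Amer. Math. Soc.* **102** (1988), 1024–1027.
4. A. Casares and P. Ohlmann, Positional $\omega$-regular languages, *TheoretiCS* **5** (2026); arXiv:2401.15384.
5. A. Casares, P. Ohlmann, and P. Vandenhove, A positional $\Pi^0_3$-complete objective, arXiv:2410.14688.
6. H. Gimbert and W. Zielonka, Games where you can play optimally without any memory, in "CONCUR 2005," Lecture Notes in Computer Science 3653, pp. 428–442, Springer, 2005.
7. A. S. Kechris, "Classical Descriptive Set Theory," Springer, New York, 1995.
8. A. S. Marks, A determinacy approach to Borel combinatorics, *J. Amer. Math. Soc.* **29** (2016), 579–600.
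9. D. A. Martin, Borel determinacy, *Ann. of Math.* **102** (1975), 363–371.
10. P. Ohlmann, Characterizing positionality in games of infinite duration over infinite graphs, *TheoretiCS* **2** (2023); arXiv:2205.04309.
11. D. Ornstein, On the existence of stationary optimal strategies, *Proc. Amer. Math. Soc.* **20** (1969), 563–569.
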